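\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{scenario}{Scenario}
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hfill$\blacksquare$\medskip}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Alg}{\mathbb A}
\newcommand{\sD}{\mathscr D}
\newcommand{\sW}{\mathscr W}
\newcommand{\sX}{\mathscr X}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\pk}{\mathrm{pk}}

\title{Optimal Noise Attenuation in a Network of\\ Distributed Unknown Input Observers}
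\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a network of observers can attenuate process and measurement noise when each node knows only part of the input of a continuous-time linear time-invariant plant and must reject the rest exactly. The communication graph is fixed and strongly connected, and its links are noise-free. For linear time-invariant observers that exchange only state estimates, the infimal energy gain at Node $i$ is $\max\{\gamma_c,\varrho_i\}$, provided these numbers are finite at all nodes, which is necessary for finite gains. Here $\gamma_c$ is a centralized optimum given by one linear matrix inequality, and $\varrho_i$ is the norm of a local decoupling matrix. For a plant of order $n$, a design of order at most $2n$ per node comes arbitrarily close to these values at all nodes at once. For amplitude-bounded noise we identify the infimal peak error, in which the centralized and local contributions add. It can be approached at any prescribed node, but an example shows that approaching it at all nodes can require more than a linear time-invariant exchange of estimates. If the input directions are linearly independent, no causal estimator with positive communication latency improves on either value, whatever it computes or transmits.
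\end{abstract}

\section{Introduction}

In a large plant, actuators are as dispersed as sensors. A node that estimates the whole state sees a few outputs and a few inputs, and it relies on its neighbors for everything else. It can remove the effect of the missing inputs by inferring their action from its own outputs, but those outputs are noisy. A designer who must decide whether to broadcast the inputs therefore needs to know how much accuracy is lost by leaving them local.

Distributed observers for autonomous linear time-invariant (LTI) plants are well understood \cite{park,wang}. Yang, Barboni, Rezaee, and Parisini \cite{yang} introduced the distributed unknown input observer (DUIO), in which nodes with different known inputs exchange their state estimates. Their design converges under a rank condition at each node and a joint detectability condition. Other gain structures and data-driven designs appear in \cite{cao,wei}. The local rank condition is removed in \cite{zhao1,zhao2} by discontinuous coupling for bounded inputs, and discrete-time schemes are given in \cite{zhao2,zhao3}. Without locally unknown inputs, suboptimal distributed $\mathscr H_\infty$ filters can be computed from matrix inequalities \cite{ugr,jiao}, and strong coupling recovers the centralized Kalman--Bucy filter \cite{kim,batt}.

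The DUIO results above concern convergence. Measurement noise is left open in \cite{yang} and again in \cite{zhao1}. To our knowledge, the best noise attenuation that a DUIO can achieve has not been determined. It cannot be read off from centralized theory, because a node that does not know an input has an error floor that no coupling gain removes. We find the optimum for fixed, strongly connected graphs with noise-free links. The contributions are the following.
\begin{itemize}
\item We prove lower bounds on the energy gain and on the peak error at each node. They hold for LTI estimate-exchanging observers of every order. If the input directions are independent, they also hold for all causal estimators with positive latency, with arbitrary messages (Theorem~\ref{th:lower}).
\item When the energy bounds are finite, one design of order at most $2n$ per node approaches all of them at once. Thus the optimum does not depend on the graph, and the nodes do not compete (Theorem~\ref{th:energy}).
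\item Under the same condition, the peak bound can be approached at any prescribed node (Theorem~\ref{th:peak}). For this criterion the nodes can compete (Scenario~\ref{sc:conflict}). Both designs tolerate small latency (Theorem~\ref{th:latency}).
\end{itemize}
More precisely, the energy optimum is the \emph{maximum} of a centralized term and a local term, whereas the peak optimum is an optimally split \emph{sum} of two such terms. Both are infima, which our designs approach with large coupling gains. The joint detectability condition of \cite{yang} is not needed.

Several ingredients are borrowed. The local decoupling is that of \cite{chen,yang}. The centralized filter is an information form of the $\mathscr H_\infty$ filter \cite{nagpal}. Averaging heterogeneous nodes by strong coupling is the idea of \cite{kim,lee}. Testing an estimator on a zero-data trajectory and its negative is standard in optimal recovery \cite{micchelli}, and $L_1$ duality is standard in peak-gain design \cite{dahleh}. What is new is the exact cost of local unknown inputs, together with a network that passes from the centralized estimate at low frequency to the local ones at high frequency at no further cost.

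Section~\ref{sec:prel} collects notation, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves the bounds and gives the designs. Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The Euclidean and spectral norms are written $|\cdot|$, and $|\cdot|_1$, $|\cdot|_\infty$ are the usual vector norms. We write $\ii$ for the imaginary unit, $\mathbf e_k$ for the unit vectors, $\one$ for the all-ones vector, and $\|f\|_\tau^2=\int_0^\tau|f|^2dt$. The support function of a set $\mathscr S$ is $\sigma_{\mathscr S}(\ell)=\sup_{\xi\in\mathscr S}\ell^\top\xi$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_n$, which we omit.

Let $\Alg$ be the set of transfer matrices $\Psi(s)=\Psi_\infty+\int_0^\infty e^{-st}\psi(t)dt$ with $\psi$ integrable, and put $\|\Psi\|_\Alg=|\Psi_\infty|+\int_0^\infty|\psi|dt$. This norm is complete and submultiplicative. It is unchanged by the substitution $s\mapsto s/a$ with $a>0$, and it bounds $|\Psi(s)|$ for $\Real s\ge0$. For a row $\Psi$, the peak gain is $\|\Psi\|_\pk=|\Psi_\infty|_1+\int_0^\infty|\psi|_1dt$. It is at most a dimensional constant times $\|\Psi\|_\Alg$.

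\subsection{Graph Theory}
There are $N\ge2$ nodes. The weight $a_{ij}$ is positive if Node $i$ receives from Node $j$ and is zero otherwise. The Laplacian is given by $(\cL v)_i=\sum_ja_{ij}(v_i-v_j)$. If some node reaches all others, zero is a simple eigenvalue of $\cL$ and the other eigenvalues have positive real parts \cite{ren}.

For a strongly connected graph, we multiply each row of $\cL$ by the corresponding entry of its positive left null vector. We may therefore assume $\one^\top\cL=0$. Then
\begin{equation}\label{eq:dirichlet}
\Real v^*\cL v=\tfrac12\sum_{i,j}a_{ij}|v_i-v_j|^2,
\end{equation}
which vanishes only for constant $v$. Values prescribed on a nonempty set of nodes have a unique \emph{harmonic extension} $v$, defined by $(\cL v)_j=0$ at the remaining nodes. By the maximum principle, each $v_j$ is a fixed convex combination of the prescribed values.

\section{Problem Statement}\label{sec:prob}

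We add noise to the model of \cite{yang}:
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Dw+E\nu_0,\qquad y_i=C_ix+\nu_i,\quad i=1,\dots,N.
\end{equation}
Here $x\in\R^n$, and $u$ and $w$ are arbitrary locally integrable signals. The noise $\nu=\col(\nu_0,\nu_y)$, with $\nu_y=\col(\nu_1,\dots,\nu_N)$, is locally square integrable. Noise levels are absorbed in the scaling of $E$ and $C_i$. Put $C=\col(C_i)$.

Node $i$ knows $y_i$ and a subvector $u_i$ of $u$. We write $Bu+Dw=B_iu_i+\bar B_i\bar u_i$, where $\bar u_i$ collects $w$ and the other entries of $u$. The locally and the commonly unknown directions are
\[
\sW_i=\Img\bar B_i,\qquad \sD=\bigcap_{i=1}^N\sW_i .
\]
Node $i$ produces an estimate $\hat x_i$, with error $e_i=x-\hat x_i$. We compare two classes of estimators. The first is the architecture of \cite{yang} with arbitrary order and gains.

\begin{definition}\label{def:linear}
A \emph{linear DUIO} is a network of finite-dimensional LTI systems
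\[
\dot z_i=F_i\col(z_i,y_i,u_i)+\sum_ja_{ij}F_{ij}\hat x_j,\qquad \hat x_i=L_iz_i+H_iy_i,\qquad z_i(0)=0,
\]
such that, when $\nu=0$, every $e_i(t)$ tends to zero for all $x(0)$, $u$, and $w$.
\end{definition}

\begin{definition}\label{def:latency}
An \emph{estimator with latency} $h>0$ is any rule that determines $\hat x_i(t)$ from $(y_i,u_i)$ on $[0,t]$ and from $(y_j,u_j)$, $j\ne i$, on $[0,t-h]$.
\end{definition}

The second class has no restriction on linearity, memory, messages, or graph.

\begin{definition}\label{def:gain}
A number $\gamma>0$ is an \emph{energy gain} at Node $i$ if there is a function $\beta$ such that, for all $\tau$, $x(0)$, $u$, $w$, and $\nu$,
\[
\|e_i\|_\tau^2\le\gamma^2\|\nu\|_\tau^2+\beta(|x(0)|).
\]
A number $b$ is a \emph{peak bound} at Node $i$ in direction $\ell\in\R^n$ if
\[
|\ell^\top e_i(t)|\le b+\beta(|x(0)|,t)
\]
for all $t$, $x(0)$, $u$, $w$, and all $\nu$ with $\sup_t|\nu(t)|_\infty\le1$. Here $\beta(r,t)$ is some function that is nondecreasing in $r$ and tends to zero as $t\to\infty$.
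\end{definition}

The problem is to find the infimal energy gains and peak bounds. The answer involves three quantities. The first is local:
\begin{equation}\label{eq:rho}
\varrho_i=\sup\{|d|/|C_id| : 0\ne d\in\sW_i\},
\end{equation}
with $\varrho_i=0$ if $\sW_i=0$. It is finite exactly when $\rank(C_i\bar B_i)=\rank\bar B_i$. In that case the matrix $U_i=\bar B_i(C_i\bar B_i)^\dagger$ of \cite{chen,yang} satisfies $U_iC_id=d$ on $\sW_i$ and vanishes on $(C_i\sW_i)^\perp$. Hence $\varrho_i=|U_i|$.

The second quantity, $\gamma_c$, is the infimum of those $\gamma>0$ for which some $P=P^\top$ satisfies
\begin{equation}\label{eq:lmi}
P\succeq0,\qquad P\sD=0,\qquad PA+A^\top P+PEE^\top P-C^\top C+\gamma^{-2}I\prec0 .
\end{equation}
We set $\gamma_c=\infty$ if there is no such $\gamma$. By a Schur complement, \eqref{eq:lmi} is a linear matrix inequality (LMI) in $P$ and $\gamma^{-2}$.

For the third, call a pair $(x,\nu_0)$ \emph{invisible} if $x$ is locally absolutely continuous and
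\[
\dot x-Ax-E\nu_0\in\sD\quad\text{almost everywhere}.
\]
We regard it as a trajectory of \eqref{eq:plant} with $Bu+Dw\in\sD$ and $\nu_y=-Cx$, so that all outputs vanish. Let $\sX$ be the set of endpoints $x(0)$ of bounded invisible trajectories on $(-\infty,0]$ that satisfy $|\nu_0(t)|_\infty\le1$ and $|Cx(t)|_\infty\le1$ throughout. This set is convex and symmetric. Define
\begin{equation}\label{eq:p}
p_i(\ell)=\sup\{\ell^\top\xi : \xi\in\sX+\sW_i,\ |C_i\xi|_\infty\le1\}.
\end{equation}

\begin{remark}\em
Both $\gamma_c$ and $\sX$ refer to a single observer that reads all outputs and whose unknown input directions are $\sD$. If $[B\ D]$ has full column rank, $\sD$ is spanned by the columns of the inputs that no node knows, so this observer is an ordinary fusion center. Otherwise $\sD$ may be larger. For example, if $\dot x=u_1+u_2$ and two nodes know one input each, then $\sD=\R$.\hfill$\triangleleft$
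\end{remark}

\section{Optimal Distributed Unknown Input Observer Design}\label{sec:main}

We first prove the lower bounds. We then introduce one observer structure and tune it for each criterion. The last subsection allows latency.

\subsection{Fundamental Limits}

An invisible trajectory on $[0,\tau]$ can be continued to $\tau+\eta$ by a \emph{kick} $d\in\sW_i$ at Node $i$. During the kick, $u_i=0$, $\bar u_i=\bar B_i^\dagger d/\eta$, $\nu_i=-C_ix$, and all other noises vanish. The data of Node $i$ remain zero, and
\begin{equation}\label{eq:kick}
x(t)=x(\tau)+\frac{t-\tau}{\eta}\,d+O(\eta).
\end{equation}

\begin{lemma}\label{le:invisible}
Consider either (a) a linear DUIO, or (b) an estimator with latency $h$, where $[B\ D]$ has full column rank. Let $\hat x_i^0$ be its response to zero data. Along an invisible trajectory, $\hat x_i=\hat x_i^0$. During a subsequent kick at Node $i$, the difference $\hat x_i-\hat x_i^0$ is zero in case (b) if $\eta<h$. In case (a) it is $O(\eta)$, uniformly in $\tau$ for given $x(\tau)$ and $d$.\hfill$\square$
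\end{lemma}

\begin{proof}
In case (b), $Bu+Dw\in\sD$ forces every $u_j$ to vanish. Both claims then follow from Definition~\ref{def:latency}.

In case (a), $\hat x_i^0=0$. The transfer matrix from $(u,w)$ to the errors is zero, since otherwise a rapidly growing exponential input would prevent convergence. Suppose $B_jv\in\sW_j$. Apply $u_j=vf(t)$ for any scalar signal $f$, and cancel its effect on the plant with $\bar u_j$. If $x(0)=0$ and $\nu=0$, then $x$, all outputs, and all estimates vanish. Hence the transfer matrix of Node $j$ alone, from $u_j$ to $\hat x_j$, annihilates $v$.

On an invisible trajectory, $y_j=0$ and $B_ju_j\in\sW_j$ for every $j$. These data, continued by zero after $\tau$, therefore produce zero estimates for all time. By linearity, the estimates during the kick are the response to the kick data alone. There the outputs and the integral of $|u|$ are bounded independently of $\eta\le1$, so the states and estimates of this response are bounded. Node $i$ has zero data and integrates bounded signals for a time $\eta$. This gives $\hat x_i=O(\eta)$.
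\end{proof}

\begin{theorem}[Lower bounds]\label{th:lower}
In either case of Lemma~\ref{le:invisible}, every energy gain $\gamma$ at Node $i$ and every peak bound $b$ at Node $i$ in direction $\ell$ satisfy
\[
\gamma\ge\max\{\gamma_c,\varrho_i\},\qquad b\ge p_i(\ell).
\]
\hfill$\square$
\end{theorem}

\begin{proof}
Take a trajectory as in Lemma~\ref{le:invisible} and put $r=\hat x_i-\hat x_i^0$. The errors on this trajectory and on its negative are $\pm(x-r)-\hat x_i^0$. By convexity, the inequalities of Definition~\ref{def:gain} hold with $x-r$ in place of $e_i$.

\emph{The bound $\gamma\ge\varrho_i$.} Apply a kick $d$ at $\tau=0$ from $x(0)=0$. Multiplying the trajectory by a large constant removes $\beta(0)$ and gives $\|x-r\|_\eta\le\gamma\|C_ix\|_\eta$. Divide by $\sqrt\eta$, use \eqref{eq:kick}, and let $\eta\to0$. The result is $|d|\le\gamma|C_id|$.

\emph{The bound $\gamma\ge\gamma_c$.} Rescaling in the same way shows that, with $c=\beta(1)/\gamma^2$, every invisible trajectory satisfies
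\begin{equation}\label{eq:diss}
c|x(0)|^2+\int_0^\tau\big(|\nu_0|^2+|Cx|^2-\gamma^{-2}|x|^2\big)dt\ge0 .
\end{equation}
Let $\Pi_\sD$ be the orthogonal projector onto $\sD$. For $\mu>0$ put $W=EE^\top+\mu\Pi_\sD$, and solve
\[
\dot P+PA+A^\top P+PWP=C^\top C-\gamma^{-2}I,\qquad P(0)=cI .
\]
Every solution of $\dot x=(A+WP)x$ is invisible with $\nu_0=E^\top Px$. Along it,
\[
\tfrac{d}{dt}\,x^\top Px=x^\top PWPx+|Cx|^2-\gamma^{-2}|x|^2\ge|\nu_0|^2+|Cx|^2-\gamma^{-2}|x|^2 .
\]
Since $x(\tau)$ is arbitrary, \eqref{eq:diss} gives $P(\tau)\succeq0$ as long as $P$ exists. Also, $P$ is bounded above by the solution of the linear equation obtained by deleting $PWP$. So $P$ exists for all time and is bounded on each $[0,\tau]$, uniformly in $\mu$.

Let $\bar P$ be the average of $P$ over $[0,\tau]$. Jensen's inequality and $P(\tau)\succeq0$ yield
\[
\bar PA+A^\top\bar P+\bar PW\bar P\preceq C^\top C-(\gamma^{-2}-c/\tau)I .
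\]
Fix $\tau$ and let $\mu\to\infty$. A limit point of $\bar P$ is positive semidefinite, vanishes on $\sD$, and satisfies the same inequality with $EE^\top$ in place of $W$. For any $\gamma'>\gamma$, a large $\tau$ therefore gives a solution of \eqref{eq:lmi} at level $\gamma'$.

\emph{The bound $b\ge p_i(\ell)$.} Let $\xi=x_0+d$ with $x_0\in\sX$, $d\in\sW_i$, and $|C_i\xi|_\infty\le1$. Let $0<\theta<1$. Take a trajectory that defines $x_0$, and let $\bar r$ bound its state. Multiply it by $\theta$, shift its last $\tau$ time units to $[0,\tau]$, and append the kick $\theta d$. On the segment from $\theta x_0$ to $\theta\xi$ we have $|C_ix|_\infty\le\theta$. By \eqref{eq:kick}, the noise is thus admissible for small $\eta$, independently of $\tau$. At time $\tau+\eta$ we obtain
\[
\theta\,\ell^\top\xi\le b+\beta(\bar r,\tau+\eta)+O(\eta).
\]
Let $\tau\to\infty$, then $\eta\to0$, and then $\theta\to1$.
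\end{proof}

\subsection{Observer Structure}

The rest of Section~\ref{sec:main} uses the following assumption. By Theorem~\ref{th:lower}, its second part is necessary for a linear DUIO to have a finite energy gain at every node.

\begin{assumption}\label{as:main}
The graph is fixed and strongly connected. The numbers $\gamma_c,\varrho_1,\dots,\varrho_N$ are finite.\hfill$\triangleleft$
\end{assumption}

Fix $\gamma>\gamma_c$ and a solution $P$ of \eqref{eq:lmi}. After adding a small multiple of $I-\Pi_\sD$, we may assume $\Ker P=\sD$. Define
\begin{equation}\label{eq:Q}
Q(s)=(sP-PA+C^\top C)^{-1},\qquad T_c\nu=Q(PE\nu_0-C^\top\nu_y).
\end{equation}

\begin{lemma}\label{le:Q}
The matrix $Q$ is proper and stable, its McMillan degree is at most $n$, and $|T_c(\ii\omega)|\le\gamma$ for all $\omega$. Moreover, $Q_\infty=Q(\infty)$ is symmetric, $Q_\infty P=0$, and $\Img Q_\infty\subseteq\sD$.\hfill$\square$
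\end{lemma}

\begin{proof}
For $\Real s\ge0$ and complex $v$, \eqref{eq:lmi} gives
\begin{equation}\label{eq:accretive}
2\Real v^*(sP-PA+C^\top C)v\ge|E^\top Pv|^2+|Cv|^2+\gamma^{-2}|v|^2 .
\end{equation}
Thus $|Q(s)|\le2\gamma^2$ on the closed right half-plane, so $Q$ is proper and stable. Its McMillan degree equals that of its inverse, namely $\rank P$. For $v=T_c(s)\nu$, the left side of \eqref{eq:accretive} is at most $|E^\top Pv|^2+|Cv|^2+|\nu|^2$. Hence $|v|\le\gamma|\nu|$.

By \eqref{eq:Q}, both $sQP$ and $sPQ$ are proper, so $Q_\infty P=PQ_\infty=0$. Finally, multiply $(sP-PA+C^\top C)Q=I$ on the left by $Q_\infty^\top$ and let $s\to\infty$. This gives $Q_\infty^\top=Q_\infty^\top C^\top CQ_\infty$, which is symmetric.
\end{proof}

\begin{remark}\em
The number $\gamma_c$ is finite exactly under the classical conditions for a centralized unknown input observer \cite{hautus,chen}. These require $Cv\ne0$ for every nonzero $v\in\sD$, and for every nonzero $v$ with $(sI-A)v\in\sD+\ii\sD$ for some $\Real s\ge0$. Necessity follows from \eqref{eq:accretive}. Conversely, these conditions provide a stable centralized observer. Its finite energy gain implies \eqref{eq:diss} for some $\gamma$, and hence $\gamma_c<\infty$.\hfill$\triangleleft$
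\end{remark}

We now divide $P$ among the nodes. Let $\Pi_i$ be the orthogonal projector onto $\sW_i^\perp$, and put
\[
P_i=P\Big(\sum_j\Pi_j\Big)^\dagger\Pi_i .
\]
Since $\Ker\sum_j\Pi_j=\sD$, we have
\begin{equation}\label{eq:Pi}
\sum_iP_i=P,\qquad P_i\bar B_i=0,\qquad Q_\infty P_i=0 .
\end{equation}
The $P_i$ need not be symmetric or semidefinite, so they cannot act as local Lyapunov weights. We use them inside a filter instead.

The remaining design parameters are:
\begin{itemize}
\item matrices $H_i$ such that $M_i=I-H_iC_i$ satisfies $M_i\bar B_i=0$, for example $H_i=U_i$;
\item a stable proper rational matrix $Y=[Y_1\ \cdots\ Y_N]$;
\item positive weights $\kappa_i$ with $\sum_i\kappa_i=1$, and a gain $\chi>0$.
\end{itemize}
The observer at Node $i$ is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot z_i&=M_i(A\hat x_i+B_iu_i)+\frac{\chi^2}{\kappa_i}\sum_ja_{ij}(\hat x_j-\hat x_i)+\frac{\chi}{\kappa_i}\,q_i,\\
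\hat x_i&=z_i+H_iy_i,\\
q_i&=(I-YC)q_i^0+Y_i(y_i-C_i\hat x_i),\\
q_i^0&=Q\big[C_i^\top(y_i-C_i\hat x_i)-P_i\big((sI-A)\hat x_i-B_iu_i\big)\big].
\end{aligned}
\end{equation}
The last line is proper because $Q_\infty P_i=0$. Appendix~\ref{app} realizes it with at most $n$ states and shows that the errors obey a linear system driven by $\nu$ alone.

To write this system, define $R\nu=CT_c\nu+\nu_y$, $T_Y=T_c-YR$, and $T_i^\infty\nu=-H_i\nu_i$. The appendix shows that $q_i=X_ie_i-V_i\nu$, where $X_i$ and $V_i$ are stable, proper, and independent of $\chi$, and
\begin{equation}\label{eq:sums}
\sum_iX_i=I,\qquad\sum_iV_i=T_Y .
\end{equation}
Put $K=\diag(\kappa_i)$, $\Lambda=K^{-1}\cL$, $X=\diag(X_i)$, $V=\col(V_i)$, and $T^\infty=\col(T_i^\infty)$. The stacked error satisfies
\begin{equation}\label{eq:err}
\begin{aligned}
\Delta e&=(sT^\infty+\chi K^{-1}V)\nu+\col(M_iE)\nu_0,\\
\Delta&=sI+\chi^2\Lambda+\chi K^{-1}X-\diag(M_iA).
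\end{aligned}
\end{equation}

\begin{lemma}\label{le:network}
Fix $P$, $H_i$, $Y$, and $\kappa$. For all large $\chi$, the error system is exponentially stable, so \eqref{eq:obs} is a linear DUIO. The transfer matrix $T_i$ from $\nu$ to $e_i$ satisfies
\begin{equation}\label{eq:blend}
T_i=\phi\,T_Y+(1-\phi)\sum_jS_{ij}(s/\chi^2)\,T_j^\infty+O(1/\chi)
\end{equation}
in the norm of $\Alg$, where $\phi(s)=\chi/(s+\chi)$ and $S(s)=s(sI+\Lambda)^{-1}$.\hfill$\square$
\end{lemma}

\begin{proof}
All estimates are in $\Alg$. Note that $\|\phi\|_\Alg=1$. The matrix $J=\one\kappa^\top$ is the spectral projector of $\Lambda$ at zero. Hence $G(s)=(sI+\Lambda+J)^{-1}(I-J)$ is stable, and $S=J+sG$. Write $G_\chi(s)=G(s/\chi^2)$ and $S_\chi(s)=S(s/\chi^2)$. Their norms do not depend on $\chi$, and
\begin{equation}\label{eq:separate}
\phi\,(S_\chi-J)=\chi^{-1}(1-\phi)G_\chi=O(1/\chi).
\end{equation}

Let $\Delta_0=sI+\chi^2\Lambda+\chi J$. Its inverse is $\chi^{-1}\phi J+\chi^{-2}G_\chi$. Therefore
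\[
\Delta_0^{-1}\Delta=I+Z+O(1/\chi),\qquad Z=\phi J(K^{-1}X-J).
\]
The matrix $Z$ is bounded but need not be small. However, $JK^{-1}=\one\one^\top$, so \eqref{eq:sums} gives $JK^{-1}XJ=J$. Thus $ZJ=0$ and $Z^2=0$. By a Neumann series, $\Delta_0^{-1}\Delta$ is invertible in $\Alg$ for large $\chi$, with inverse $I-Z+O(1/\chi)$. In particular, $\Delta(s)$ is nonsingular for $\Real s\ge0$. By Appendix~\ref{app}, this proves exponential stability.

Applying $\Delta_0^{-1}$ to the right side of \eqref{eq:err} gives the transfer matrix
\[
\phi\,(\one\otimes T_Y)+(1-\phi)JT^\infty+(S_\chi-J)T^\infty+O(1/\chi).
\]
Because $ZJ=0$, the matrix $Z$ annihilates the first two terms. By \eqref{eq:separate}, it maps the third to $O(1/\chi)$. So the same expression is the transfer matrix from $\nu$ to $e$. By \eqref{eq:separate} again, the third term may be multiplied by $1-\phi$, which yields \eqref{eq:blend}.
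\end{proof}

By exponential stability, every number above $\sup_\omega|T_i(\ii\omega)|$ is an energy gain at Node $i$, and $\|\ell^\top T_i\|_\pk$ is a peak bound.

Formula \eqref{eq:blend} describes three frequency bands. Below $\chi$, all nodes follow the centralized filter. Between $\chi$ and $\chi^2$, they share an average of the local noises. Above $\chi^2$, each node is left with its own noise. It remains to control the two transitions.

\subsection{Optimal Energy Gains}

The weights $\kappa_i$ must prevent a node with poor sensors from degrading one with good sensors. On a directed graph they must also suppress the resonances caused by complex Laplacian eigenvalues.

\begin{lemma}\label{le:weights}
Let $\gamma_i>\varrho_i$ for all $i$. There are weights $\kappa$ such that
\[
\sup_\omega\sum_j|S_{ij}(\ii\omega)|^2\varrho_j^2<\gamma_i^2\qquad\text{for all }i.
\]
If $\cL$ is symmetric, one may take $\kappa_i$ proportional to $\gamma_i^{-2}$.\hfill$\square$
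\end{lemma}

\begin{proof}
Multiplying $\kappa$ by a constant only rescales $\omega$, so we ignore its normalization. If $\cL$ is symmetric, then $K^{1/2}SK^{-1/2}=s(sI+K^{-1/2}\cL K^{-1/2})^{-1}$ is a contraction on the imaginary axis. Its $i$th row gives $\sum_j|S_{ij}|^2\gamma_j^2\le\gamma_i^2$. The claim follows because $\max_j\varrho_j/\gamma_j<1$.

In general, order the nodes so that $\varrho_1\le\dots\le\varrho_N$, and take $\kappa_j=\eta^j$. Consider any sequence of pairs $(\eta,\omega)$ with $\eta\to0$ and $\omega>0$. By conjugation and continuity, it suffices to find a subsequence along which $S(\ii\omega)$ converges to a matrix whose $i$th row has norm at most one and support in $\{1,\dots,i\}$, for every $i$.

For a given $f$, the vector $v=S(\ii\omega)f$ solves
\[
(\cL v)_j+\ii t_j(v_j-f_j)=0,\qquad t_j=\omega\eta^j .
\]
Pass to a subsequence along which each $t_j$ converges in $[0,\infty]$. Let $k\ge2$ be the first index other than $1$ with a finite limit $t$, and let $k=N+1$ if there is none. Then $t_j\to0$ for $j>k$. Replace the first equation by the sum of all equations divided by $\ii t_1$, which reads $\sum_j\eta^{j-1}(v_j-f_j)=0$. Divide the $j$th equation by $\ii t_j$ for $1<j<k$. The coefficients now converge to those of
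\begin{equation}\label{eq:limit}
v_j=f_j\ \ (j<k),\qquad(\cL v)_k+\ii t(v_k-f_k)=0,\qquad(\cL v)_j=0\ \ (j>k).
\end{equation}
For $f=0$, these equations give $\Real v^*\cL v=0$ and $v_1=0$, so $v=0$ by \eqref{eq:dirichlet}. Hence $S(\ii\omega)$ converges to the solution map of \eqref{eq:limit}. Its rows with $i<k$ are $\mathbf e_i^\top$, which settles the case $k=N+1$.

Let $k\le N$. Let $v^0$, $v^1$, and $\psi$ be the harmonic extensions of $(f_1,\dots,f_{k-1})$, of $(f_1,\dots,f_k)$, and of the $k$ values $(0,\dots,0,1)$. Then $v^1-v^0=(f_k-v^0_k)\psi$, and $g=(\cL\psi)_k=\psi^\top\cL\psi$ is positive. Substitution shows that \eqref{eq:limit} is solved by
\[
v=\frac{v^0+\ii\theta v^1}{1+\ii\theta},\qquad\theta=t/g .
\]
Each row with $i\ge k$ is therefore $(\alpha^0+\ii\theta\alpha^1)/(1+\ii\theta)$, where $\alpha^0$ and $\alpha^1$ are real probability vectors supported in $\{1,\dots,k\}$. Its squared norm is $(|\alpha^0|^2+\theta^2|\alpha^1|^2)/(1+\theta^2)\le1$.
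\end{proof}

\begin{theorem}[Optimal energy gains]\label{th:energy}
Under Assumption~\ref{as:main}, let $\gamma_i>\max\{\gamma_c,\varrho_i\}$ for all $i$. There is a linear DUIO, of order at most $2n$ per node, that has energy gain $\gamma_i$ at Node $i$ for every $i$. Hence the closure of the set of gain vectors achievable by linear DUIOs is
\[
\prod_{i=1}^N\big[\max\{\gamma_c,\varrho_i\},\infty\big).
\]
\hfill$\square$
\end{theorem}

\begin{proof}
Choose $\gamma$ with $\gamma_c<\gamma<\min_i\gamma_i$. In \eqref{eq:obs} take $Y=0$, $H_i=U_i$, and $\kappa$ from Lemma~\ref{le:weights}. The order is at most $2n$. Let $s=\ii\omega$, and let $\Gamma_i$ denote the sum over $j$ in \eqref{eq:blend}. The maps $T_j^\infty$ act on different components of $\nu$, so
\[
\Gamma_i\Gamma_i^*=\sum_j|S_{ij}|^2U_jU_j^\top,\qquad\text{and hence}\qquad\sup_\omega|\Gamma_i|<\gamma_i .
\]
This supremum does not depend on $\chi$.

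Since $\Img Q_\infty\subseteq\sW_j$, we have $U_jC_jQ_\infty=Q_\infty$. By symmetry of $Q_\infty$,
\[
T_c(T_j^\infty)^\top=QC_j^\top U_j^\top=Q_\infty+O\big((1+|\omega|)^{-1}\big).
\]
The rows of $S$ are bounded and sum to one, so the same expansion holds for $T_c\Gamma_i^*$, uniformly in $\chi$.

The scalar $\alpha=\phi\,\overline{(1-\phi)}=-\ii\chi\omega/(\chi^2+\omega^2)$ is purely imaginary, and $|\alpha|\le|\omega|/\chi$. The terms in $Q_\infty$ therefore cancel in
\[
\alpha T_c\Gamma_i^*+\bar\alpha\,\Gamma_iT_c^*=O(1/\chi).
\]
Now \eqref{eq:blend} gives, uniformly in $\omega$,
\[
T_iT_i^*=|\phi|^2T_cT_c^*+|1-\phi|^2\Gamma_i\Gamma_i^*+O(1/\chi).
\]
Because $|\phi|^2+|1-\phi|^2=1$ and $|T_c|\le\gamma$, we obtain $\sup_\omega|T_i(\ii\omega)|<\gamma_i$ for large $\chi$. Theorem~\ref{th:lower} gives the converse inclusion.
\end{proof}

\subsection{Optimal Peak Bounds}

The parameter $Y$ serves to make the centralized part optimal for bounded noise.

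\begin{lemma}\label{le:dual}
Let $\lambda\perp\sD$ and $\delta>0$. There is a stable, strictly proper rational row $Y_\lambda$ with
\[
\|\lambda^\top T_c-Y_\lambda R\|_\pk\le\sigma_\sX(\lambda)+\delta .
\]
\hfill$\square$
\end{lemma}

\begin{proof}
By Lemma~\ref{le:Q}, $\lambda^\top T_c$ is strictly proper. The infimum $m$ of the left side over $Y_\lambda$ is thus the distance in $L_1$ from an impulse response to a linear subspace. By the Hahn--Banach theorem, there is a signal $\nu$ on $(-\infty,0]$ with $|\nu(t)|_\infty\le1$ such that
\[
(\lambda^\top T_c\nu)(0)=m,\qquad(Y_\lambda R\nu)(0)=0\quad\text{for every admissible }Y_\lambda .
\]
Take $Y_\lambda=\mathbf e_k^\top/(s+a)$ for all $k$ and all $a>0$. Uniqueness of the Laplace transform gives $R\nu=0$ almost everywhere.

The signal $x=T_c\nu$ is therefore bounded and satisfies $Cx=-\nu_y$ almost everywhere. By \eqref{eq:Q}, $P(\dot x-Ax-E\nu_0)=0$ in the sense of distributions. Let $x^\eta(t)$ and $\nu_0^\eta(t)$ be the averages of $x$ and $\nu_0$ over $[t-\eta,t]$. Then $x^\eta$ is bounded and Lipschitz. Since $\Ker P=\sD$, the pair $(x^\eta,\nu_0^\eta)$ is invisible, and it inherits the amplitude constraints. Hence $x^\eta(0)\in\sX$. Finally, $\lambda^\top x$ is continuous, so $\lambda^\top x^\eta(0)\to m$ as $\eta\to0$. Thus $m\le\sigma_\sX(\lambda)$.
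\end{proof}

\begin{theorem}[Optimal peak bounds]\label{th:peak}
Under Assumption~\ref{as:main}, $p_i(\ell)$ is finite and
\begin{equation}\label{eq:sum}
p_i(\ell)=\min\big\{\sigma_\sX(\ell-C_i^\top g)+|g|_1 : \ell-C_i^\top g\perp\sW_i\big\}.
\end{equation}
Fix one node $i$, a basis $\ell_1,\dots,\ell_n$ of $\R^n$, and $\delta>0$. There is a linear DUIO that has peak bound $p_i(\ell_k)+\delta$ at Node $i$ in direction $\ell_k$ for every $k$. In particular, $p_i(\ell)$ is the infimal peak bound at Node $i$ over all linear DUIOs.\hfill$\square$
\end{theorem}

\begin{proof}
Lemma~\ref{le:network} provides a linear DUIO with finite peak bounds, so $p_i$ is finite by Theorem~\ref{th:lower}. Problem \eqref{eq:p} is convex, and $\xi=0$ satisfies its inequality constraints strictly. Lagrange duality gives
\[
p_i(\ell)=\min_g\big(\sigma_{\sX+\sW_i}(\ell-C_i^\top g)+|g|_1\big),
\]
which is \eqref{eq:sum}.

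Let $g_k$ be a minimizer for $\ell_k$, and put $\lambda_k=\ell_k-C_i^\top g_k$. Take $Y_{\lambda_k}$ from Lemma~\ref{le:dual} with tolerance $\delta/2$. Define $H_i$ and $Y^0$ by $\ell_k^\top H_i=g_k^\top$ and $\ell_k^\top Y^0=Y_{\lambda_k}$. Then $\ell_k^\top M_i=\lambda_k^\top$, so $M_i\bar B_i=0$. Put $H_j=U_j$ for $j\ne i$. Obtain $Y$ by adding $H_i$ to the $i$th block of $Y^0$. With these choices,
\[
T_Y=T_i^\infty+\Psi,\qquad\Psi=M_iT_c-Y^0R,
\]
where $\Psi$ is strictly proper. Consequently,
\[
\|\ell_k^\top T_Y\|_\pk\le|g_k|_1+\sigma_\sX(\lambda_k)+\delta/2=p_i(\ell_k)+\delta/2 .
\]

It remains to make $T_i$ close to $T_Y$ in $\Alg$. Choose $\kappa_j=\eta\kappa_i$ for all $j\ne i$. Then $\Lambda$ is a positive multiple of $\cL_\eta$, the matrix $\cL$ with its $i$th row multiplied by $\eta$. Up to a rescaling of $s$, and because $\cL J=0$,
\[
\mathbf e_i^\top(S-I)=-\eta\,\mathbf e_i^\top\cL\,(sI+\cL_\eta+J)^{-1}(I-J).
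\]
As $\eta\to0$, $\cL_\eta+J$ tends to $\cL_0+\one\mathbf e_i^\top$. Node $i$ reaches every node in the graph of $\cL_0$, and $\one\mathbf e_i^\top$ is the spectral projector of $\cL_0$ at zero. So the eigenvalues of the limit have positive real parts. Hence $\|\mathbf e_i^\top(S-I)\|_\Alg=O(\eta)$, and \eqref{eq:blend} becomes
\[
T_i=T_Y-(1-\phi)\Psi+O(\eta)+O(1/\chi),
\]
where the $O(\eta)$ term is uniform in $\chi$. Moreover, $(1-\phi)\Psi=\chi^{-1}\phi\,s\Psi=O(1/\chi)$. Taking first $\eta$ small and then $\chi$ large gives $\|\ell_k^\top T_i\|_\pk<p_i(\ell_k)+\delta$. Theorem~\ref{th:lower} gives the last assertion.
\end{proof}

\begin{remark}\em
In \eqref{eq:sum}, Node $i$ splits $\ell^\top x$ into a part read from its own sensors and a part that its unknown inputs do not drive directly. The network estimates the second part, and the two errors add. Running $N$ copies of the observer, one tuned for each node, approaches all the peak limits at once with messages of dimension $nN$. Scenario~\ref{sc:conflict} shows that a single linear DUIO cannot always do so. We give no bound on the order of $Y$.\hfill$\triangleleft$
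\end{remark}

\subsection{Extension to Links With Latency}

Suppose that every link has a known delay $h$. In \eqref{eq:obs}, replace $\hat x_j-\hat x_i$ by $\hat x_j(t-h)-\hat x_i(t-h)$, and set this term to zero for $t<h$. The result is an estimator with latency $h$.

\begin{theorem}[Optimality among all causal estimators]\label{th:latency}
Under Assumption~\ref{as:main}, each observer constructed in Theorems~\ref{th:energy} and~\ref{th:peak} keeps its stated bounds for all sufficiently small $h$. If also $[B\ D]$ has full column rank, then, as $h\to0$, the infimal energy gain and peak bound at Node $i$ over all estimators with latency $h$ tend to $\max\{\gamma_c,\varrho_i\}$ and $p_i(\ell)$, respectively.\hfill$\square$
\end{theorem}

\begin{proof}
The delayed difference of estimates is a delayed difference of errors, so the errors remain independent of $u$ and $w$. In \eqref{eq:err}, $\Delta$ becomes $\Delta_h=\Delta-(1-e^{-sh})\chi^2\Lambda$. For fixed $\chi$, the matrix $\Delta^{-1}$ is stable and strictly proper. By continuity of translation in $L_1$, $\Delta^{-1}\Delta_h\to I$ in $\Alg$ as $h\to0$.

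For small $h$, the retarded error system thus has no characteristic root with $\Real s\ge0$, and it is exponentially stable. Its transfer matrix converges in $\Alg$ to the undelayed one, so the strict norm inequalities in the proofs of Theorems~\ref{th:energy} and~\ref{th:peak} persist. The matching lower bounds are case (b) of Theorem~\ref{th:lower}.
\end{proof}

\section{Examples}\label{sec:ex}

The following scenarios are solved in closed form. In each, the graph is strongly connected, and $w$ and $\nu_0$ are absent.

\begin{scenario}[The cost of not knowing an input]\em
Let $\dot x=u$ be scalar and $y_i=x+\nu_i$. Suppose that only Node 1 knows $u$. Then $\sD=0$, $\gamma_c=N^{-1/2}$, $\varrho_1=0$, and $\varrho_i=1$ for $i>1$. For each of the other nodes the optimal energy gain is $1$, however many sensors are added. Node 1 nevertheless approaches $N^{-1/2}$, although every estimate that it receives has gain at least $1$.
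\end{scenario}

\begin{scenario}[Beyond joint detectability]\em
Let $A=\diag(1,2)$, $B=I_2$, and $C_1=C_2=[1\ \ 1]$. Node $i$ knows the $i$th input. For $i=1,2$, the vector $(1,-1)^\top$ lies in $\Ker C_i$ and is an eigenvector of $(I-U_iC_i)A$ with eigenvalue $i$. The local undetectable subspaces therefore intersect, and the joint detectability condition of \cite{yang} fails.

Here $\sD=0$ and $\varrho_1=\varrho_2=1$. Since $-A$ is Hurwitz, \eqref{eq:lmi} is feasible exactly when the solution
\[
\begin{bmatrix}(2-\gamma^{-2})/2&2/3\\2/3&(2-\gamma^{-2})/4\end{bmatrix}
\]
of $PA+A^\top P=C^\top C-\gamma^{-2}I$ is positive definite. The optimal energy gain at both nodes is thus $(2-4\sqrt2/3)^{-1/2}\approx2.96$.
\end{scenario}

\begin{scenario}[Competition under the peak criterion]\label{sc:conflict}\em
Let
\[
A=0,\qquad B=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad C_1=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad C_2=\begin{bmatrix}\tfrac12&-\tfrac12\end{bmatrix}.
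\]
Node 1 knows both inputs, and Node 2 knows the first. The optimal energy gains are $\sqrt{2/3}$ and $\sqrt2$, and one observer approaches both. The set $\sX$ is the hexagon $|C_1x|_\infty\le1$. By \eqref{eq:p}, the optimal peak bound in each coordinate is $1$ at Node 1 and $3/2$ at Node 2.

Suppose that a linear DUIO has peak bound $1+\delta$ in both coordinates at Node 1, and peak bound $b\le2$ in the first coordinate at Node 2. We show that $b\ge2-O(\delta)$. These bounds dominate the peak gains of the corresponding rows of the noise-to-error matrices $T_1$ and $T_2$, so those rows are stable. Let $r^1$ and $r^2$ be the rows of $-T_1(0)$, and let $r$ be the first row of $-T_2(0)$. Constant invisible trajectories give $r^kC=\mathbf e_k^\top$ and $rC=\mathbf e_1^\top$.

Since $C(1,-\tfrac12)^\top=(1,-\tfrac12,\tfrac12,\tfrac34)^\top$ and $|r^1|_1\le1+\delta$, we get $r^1=(1,0,0,0)+O(\delta)$. Likewise, $r^2=(0,1,0,0)+O(\delta)$. Noise reaches Node 2 only through $\hat x_1$ and its own sensor. Hence $r$, $r^1$, $r^2$, and $(0,0,0,1)$ are linearly dependent, and the third entry of $r$ is $O(\delta)$.

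Decoupling at infinite frequency forces $H_2=(1,-1)^\top$, so the first row of $-T_2(\infty)$ is $(0,0,0,1)$. With $r'=r-(0,0,0,1)$, this gives $b\ge1+|r'|_1$. Finally, $C(1,1)^\top=(1,1,2,0)^\top$ and $r'C(1,1)^\top=1$, so $|r'|_1\ge1-O(\delta)$. Thus $b\ge2-O(\delta)$, which exceeds $3/2$ for small $\delta$.
\end{scenario}

\section{Conclusions and Future Work}\label{sec:conc}

For continuous-time LTI plants on fixed, strongly connected graphs, we have determined the optimal noise attenuation of linear DUIOs whenever finite energy gains are possible. The energy limit is $\max\{\gamma_c,\varrho_i\}$, and all nodes can approach it together. The peak limit is \eqref{eq:sum}, and it can be approached at any one node, but not always at all nodes together. With independent input directions, both limits also bind nonlinear estimators with arbitrary messages and positive latency.

The designs are computed from the global model, use large gains, and assume noise-free links. The optimum under a gain constraint or with link noise remains open. So does the optimum for estimate exchange over switching graphs, or in discrete time with one exchange per sample.

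\appendix
\section{Derivation of the Error Equation \eqref{eq:err}}\label{app}

Let $Q(s)=Q_\infty+C_q(sI-A_q)^{-1}B_q$ be a minimal realization. By Lemma~\ref{le:Q}, $A_q$ is Hurwitz and has size at most $n$. Put $r_i=y_i-C_i\hat x_i=C_ie_i+\nu_i$. Since $Q_\infty P_i=0$, the last line of \eqref{eq:obs} is realized by
\begin{align*}
\dot\zeta_i&=A_q(\zeta_i-B_qP_i\hat x_i)+B_q\big(C_i^\top r_i+P_i(A\hat x_i+B_iu_i)\big),\\
q_i^0&=C_q(\zeta_i-B_qP_i\hat x_i)+Q_\infty C_i^\top r_i .
\end{align*}
The signal $q_i$ is obtained from $q_i^0$ and $r_i$ through a stable realization of $Y$.

Define $\tilde z_i=M_ix-z_i$ and $\tilde\zeta_i=\zeta_i-B_qP_ix$. Using $M_i\bar B_i=0$ and $P_i\bar B_i=0$, we obtain
\begin{align*}
e_i&=\tilde z_i-H_i\nu_i,\\
\dot{\tilde z}_i&=M_iAe_i+M_iE\nu_0-\chi^2(\Lambda e)_i-(\chi/\kappa_i)q_i,\\
\dot{\tilde\zeta}_i&=A_q(\tilde\zeta_i+B_qP_ie_i)+B_q\big(C_i^\top r_i-P_iAe_i-P_iE\nu_0\big),\\
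q_i^0&=C_q(\tilde\zeta_i+B_qP_ie_i)+Q_\infty C_i^\top r_i .
\end{align*}
These equations do not contain $x$, $u$, or $w$, and their initial state is linear in $x(0)$. In transfer form, $q_i=X_ie_i-V_i\nu$, where
\begin{align*}
X_i&=(I-YC)Q\big(P_i(sI-A)+C_i^\top C_i\big)+Y_iC_i,\\
V_i\nu&=(I-YC)Q\big(P_iE\nu_0-C_i^\top\nu_i\big)-Y_i\nu_i .
\end{align*}
Summing over $i$ and using \eqref{eq:Pi} gives \eqref{eq:sums}. The equation for $\tilde z_i$ gives \eqref{eq:err}.

Finally, suppose that the error system with $\nu=0$ has a nonzero exponential solution with exponent $s$, where $\Real s\ge0$. The filters are stable, so their states in this solution are determined by $\tilde z$. Hence $\tilde z\ne0$ and $\Delta(s)\tilde z=0$. Nonsingularity of $\Delta$ on the closed right half-plane therefore implies exponential stability. The same argument applies to $\Delta_h$.\hfill$\blacksquare$

\end{document}
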